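# ON THE NUMBER OF REAL-VALUED PROBLEMS NEEDED TO SOLVE A DISCRETE BOTTLENECK PROBLEM

Claude

*Autonomous unpublished manuscript*

We study the minimization of $\max_j d_jx_j$, with $d_1\ge\dots\ge d_k>0$, over the bounded integral solutions of a system $Ax\ge b$ for which real feasibility implies integral feasibility. Suppose that $b$ is accessible only through feasibility tests and $r$ real-valued bottleneck problems, $1\le r\le k$. We show that the worst-case number of tests needed is, up to $O(r\log k)$, the sum of the $k-r$ smallest numbers $\log_2(d_{j-1}/d_j)$. In this model, Tamir's $k$ real-valued problems are therefore necessary if the number of tests is to depend on $k$ alone. With explicit binary data, the problem is P-complete already for one constraint.

---

Integral minimax problems are often solved by calling a subroutine for their real-valued versions [8, 9]. For systems in which real feasibility implies integral feasibility, Tamir [9] gave two such reductions. With $k$ variables and largest weight $D$, the first uses at most $k$ real-valued problems and $O(k)$ feasibility tests. The second uses one real-valued problem and about $\log D$ tests. (All logarithms are to base 2.) We know of no lower bound for reductions of this kind.

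This note asks how many tests are needed when $r$ real-valued problems are allowed. For reductions that reach the right-hand side only through these two subroutines, we answer the question for every weight vector, up to an additive $O(r\log k)$. Within that error, the optimal trade-off in terms of $D$ is the straight line joining Tamir's two reductions, and randomization does not improve it.

For $k\ge2$, the problem is

$$\begin{aligned}&\operatorname*{Min}_x\ \operatorname*{Max}_{1\le j\le k}\{d_jx_j\},\\ &Ax\ge b,\qquad 0\le x\le a,\qquad x\text{ integral},\end{aligned}\tag{1}$$

with integral data and $d_1\ge\dots\ge d_k>0$. We assume that (1) is feasible and write $\bar z$ for its optimal value. As in [9], we require that the system

$$Ax\ge b,\qquad 0\le x\le w\tag{2}$$

have an integral solution whenever it has a real one, for all integral $b$ and $w$. Call such a matrix $A$ *admissible*. Totally unimodular matrices are admissible. So are nonnegative matrices, since one may take $x=w$.

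Two subroutines are available.

- A *test* takes a rational $w\ge0$ and reports whether (2) has a real solution.
- A *real-valued problem* takes rational vectors $w\ge0$ and $e\ge0$. It returns the minimum $z^*$ of $\max_j e_jx_j$ over the real solutions of (2), or $\infty$ if there are none.

A *procedure* knows $A$, $a$ and $d$. It may compute without restriction and choose its calls adaptively, but it learns about $b$ only from the answers. Both reductions in [9] are procedures in this sense. Let $T_r(d)$ be the least $T$ such that, for every admissible $A$ and every $a$, some procedure always finds $\bar z$ with at most $r$ real-valued problems and $T$ tests.

For $1\le r\le k$, let $G_r(d)$ be the sum of the $k-r$ smallest of the *gaps*

$$\log(d_{j-1}/d_j),\qquad j=2,\dots,k.$$

Equivalently, $G_r(d)$ is the minimum of $\sum\log(d_f/d_l)$ over the partitions of $\{1,\dots,k\}$ into $r$ blocks $\{f,\dots,l\}$ of consecutive indices. Theorems 1 and 2 below give

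$$G_r(d)-16r\log(5k)-2\ \le\ T_r(d)\ \le\ G_r(d)+r\log(4k/r).\tag{3}$$

Thus each real-valued problem after the first saves the tests belonging to one gap, and essentially no more. The upper bound combines Tamir's two methods. The lower bound is our main result.

## A procedure with $r$ real-valued problems

By admissibility, an integer $z\ge0$ satisfies $\bar z\le z$ exactly when (2) is feasible for $w_j=\min(a_j,\lfloor z/d_j\rfloor)$. Hence one test decides whether $\bar z$ is less than any given number. Put $q_j=\lfloor\bar z/d_j\rfloor$. Since $\bar z$ is a multiple of some weight, $\bar z=\max_j d_jq_j$. We use the following form of Lemma 1 of [9].

**Lemma 1.** *Let $z^*$ be the value of the real-valued problem with $w_j=\min(a_j,q_j)$, $e_j=0$ for $j<f$, and $w_j=a_j$, $e_j=d_j$ for $j\ge f$. Let $z_0$ be the largest of $z^*$ and the numbers $d_jq_j$, $j<f$. Then*

$$z_0\le\bar z<z_0+d_f.$$

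**Proof.** An optimal solution of (1) is feasible for this problem, so $z^*\le\bar z$. Also $d_jq_j\le\bar z$, which gives the first inequality.

The problem remains feasible if $w_j$ is lowered to $\min(a_j,\lceil z^*/d_j\rceil)$ for $j\ge f$. By admissibility it then has an integral solution $x$. This solution satisfies $d_jx_j\le z_0$ for $j<f$, and $d_jx_j<z^*+d_j\le z_0+d_f$ for $j\ge f$. ∎

Choose a partition into $r$ blocks that attains $G_r(d)$. Treat its blocks $\{f,\dots,l\}$ in increasing order as follows.

*Step 1.* Using the known values $q_1,\dots,q_{f-1}$, solve the real-valued problem of Lemma 1.

*Step 2.* Bisect $[z_0,z_0+d_f)$ with $\lceil\log(d_f/d_l)\rceil$ tests. This confines $\bar z$ to a half-open interval of length at most $d_l$.

*Step 3.* That interval contains at most one multiple of each of $d_f,\dots,d_l$. Locate $\bar z$ among these multiples by binary search. This determines $q_f,\dots,q_l$.

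**Theorem 1.** *For admissible $A$ and $1\le r\le k$, the procedure finds $\bar z$ with $r$ real-valued problems and at most $G_r(d)+r\log(4k/r)$ tests.*

**Proof.** For a block of $n$ indices, Step 3 takes at most $\lceil\log(n+1)\rceil\le1+\log n$ tests. The whole block therefore takes at most $\log(d_f/d_l)+2+\log n$. Sum over the blocks and use the concavity of the logarithm. ∎

## A matching lower bound

We shall follow the length of an interval of parameter values that are consistent with the answers received. The *ratio* of a step is the old length divided by the new one. In the next lemma, the marked steps stand for real-valued problems.

**Lemma 2.** *Let $\alpha,\beta\ge1$ and $1\le r\le k$. Consider a nonincreasing sequence of positive lengths that starts at $\alpha d_1^2$ and ends below $\alpha d_k$, with at most $r$ marked steps. Suppose that, for every $m$, a marked step starting at a length of at least $\alpha d_m$ ends at a length of at least $d_m/\beta$. Then the product of the ratios of the unmarked steps is at least $2^{G_r(d)}/(\alpha\beta)^r$.*

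**Proof.** Discard the steps taken after the length first falls below $\alpha d_k$. Define the *level* of a remaining marked step as the least $m$ for which its starting length is at least $\alpha d_m$.

If no step has level 1, then unmarked steps alone bring the length below $\alpha d_1$. Their ratios have product greater than $d_1\ge d_1/d_k\ge2^{G_r(d)}$.

Otherwise, the ratios of the steps of level 1 have product at most $\alpha d_1^2/(d_1/\beta)=\alpha\beta d_1$. Steps of level $m\ge2$ start below $\alpha d_{m-1}$ and end at or above $d_m/\beta$. Since the lengths do not increase, their ratios have product at most $\alpha\beta d_{m-1}/d_m$.

Let $M$ be the set of levels $m\ge2$ that occur, so that $|M|\le r-1$. The product of all the ratios exceeds $d_1^2/d_k$. Hence the unmarked steps contribute at least

$$(\alpha\beta)^{-r}\,\frac{d_1}{d_k}\prod_{m\in M}\frac{d_m}{d_{m-1}}\ \ge\ (\alpha\beta)^{-r}\,2^{G_r(d)}.\qquad∎$$

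We now construct the instances. Put

$$K=(5k)^4,\qquad \delta_h=d_h/K,\qquad a_j=Kd_1^2.$$

For a real parameter $t\in[0,Kd_1^2)$, define

$$u_j(t)=d_j\lfloor t/d_j\rfloor,\qquad p^h_j(t)=\delta_h\lfloor u_j(t)/\delta_h\rfloor.$$

Then $0\le u_j(t)-p^h_j(t)<\delta_h$. Writing $y_j=d_jx_j$, impose the $k^2$ constraints

$$\sum_{j=1}^k\bigl(y_j-p^h_j(t)\bigr)+(k-h)\bigl(y_i-p^h_i(t)\bigr)\ge0,\qquad h,i=1,\dots,k.\tag{4}$$

The constraints with a given $h$ form *group $h$*. Multiplied by $K$, the system (4) becomes $Ax\ge b(t)$. Here $A$ is a positive integral matrix, independent of $t$, with entries at most $kKd_1$. The vector $b(t)$ is integral and is a nondecreasing, right-continuous step function of $t$.

The optimal value satisfies

$$t-d_k<\bar z\le t.\tag{5}$$

Indeed, $y=u(t)$ is feasible. If $\bar z\le t-d_k$, an optimal solution would have $y\le u(t)$ and $y_k\le u_k(t)-d_k$. The left side of (4) for $h=k$ would then be less than $k\delta_k-d_k<0$.

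Group $h$ records the point $u(t)$ only to accuracy $\delta_h$, and it implies the later groups except near $u(t)$. A real-valued problem explores a path of at most $k$ segments. The next proof shows that such a path seldom comes close enough to the staircase $u(t)$ to see the later groups.

**Lemma 3.** *Fix a real-valued problem, and let $z^*(t)$ be its value for the right-hand side $b(t)$. Let $I\subseteq[0,Kd_1^2)$ be an interval of length $L\ge Kd_m$. Then the level sets of $z^*$ in $I$ are intervals, and those shorter than $d_m/K^3$ have total length at most $L/(8k)$.*

**Proof.** The first assertion holds because $z^*(t)$ is nondecreasing.

Since $A\ge0$, the value $z^*(t)$ is the least $z\ge0$ for which the point

$$y_j(z)=d_j\min(w_j,z/e_j),\qquad j=1,\dots,k,$$

satisfies (4). Here $z/0$ is read as $\infty$. The points $y(z)$ form a path $\Gamma$ of at most $k$ segments, which does not depend on $t$.

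Put $n=m$ if $d_k\le\delta_m$, and $n=k$ otherwise. In both cases $\delta_n\ge d_m/K^2$ and $L\ge K^2\delta_n$. Let $z_n(t)$ be the value of the same problem with groups $1,\dots,n$ only.

For $h\le n$, the function $p^h_j$ has at most $L/\delta_h+2$ jumps in $I$. If $d_j\ge\delta_h$, this holds already for $u_j$. If $d_j<\delta_h$, then $p^h_j$ increases by less than $L+2\delta_h$ on $I$, in jumps of at least $\delta_h$. So the number of values taken by $z_n$ on $I$ is at most

$$k^2(L/\delta_n+2)+1\le2k^2L/\delta_n.$$

As $d_m/K^3\le\delta_n/K$, the short level sets of $z^*$ that belong to these values have total length at most $2k^2L/K$.

It remains to bound the measure of the set of $t\in I$ with $z^*(t)\ne z_n(t)$. This set is empty if $n=k$. Suppose then that $n=m<k$ and $d_k\le\delta_m$, and let $t$ belong to the set. The point $y=y(z_m(t))$ satisfies group $m$ and violates some group $h>m$. Put $v=y-u(t)$ and $\mu=-\min_iv_i$. From (4) we obtain

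$$\sum_jv_j-(k-m)\mu\ge-2k\delta_m,\qquad \sum_jv_j-(k-h)\mu<0.$$

The second inequality forces $\mu>0$, and subtraction gives $\mu<2k\delta_m$. Moreover,

$$\max_iv_i\le\sum_jv_j+(k-1)\mu<2k\mu.$$

Hence $u(t)$ lies within $4k^2\delta_m$ of $\Gamma$ in the maximum norm.

Consider one segment of $\Gamma$. Its points satisfy an equation $\lambda_1y_m+\lambda_2y_k=\lambda_0$ with $\max(|\lambda_1|,|\lambda_2|)=1$. Suppose that $u(t)$ lies within $4k^2\delta_m$ of this segment. Since $|t-u_k(t)|<d_k\le\delta_m$,

$$|\lambda_1u_m(t)+\lambda_2t-\lambda_0|\le9k^2\delta_m.$$

Write $t=d_m(q+s)$ with $q$ integral and $0\le s<1$, and put $\varepsilon=9k^2/K<1/2$. The last inequality becomes

$$\bigl|(\lambda_1+\lambda_2)q+\lambda_2s-\lambda_0/d_m\bigr|\le\varepsilon.\tag{6}$$

If $|\lambda_2|\ge1/2$, then for each $q$ this confines $s$ to an interval of length at most $4\varepsilon$. At most $L/d_m+2\le2L/d_m$ values of $q$ occur in $I$. So the solutions $t\in I$ of (6) have measure at most $8\varepsilon L$.

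If $|\lambda_2|<1/2$, then $|\lambda_1+\lambda_2|>1/2$, and (6) admits at most four values of $q$. The measure is then at most $4d_m\le4L/K\le8\varepsilon L$.

Summing over the segments, the total length in the statement is at most

$$\frac{2k^2+72k^3}{K}\,L\ \le\ \frac{73}{625k}\,L\ <\ \frac{L}{8k}.\qquad∎$$

**Theorem 2.** *Let $d$ be any weight vector as in* (1), *let $1\le r\le k$, and let $A$ and $a$ be as constructed above. Suppose that a randomized procedure always uses at most $r$ real-valued problems and $T$ tests, and that for every $t$ it finds $\bar z$ with probability at least $1/2$. Then*

$$T\ge G_r(d)-16r\log(5k)-2.$$

**Proof.** Choose $t$ uniformly in $[0,Kd_1^2)$. By averaging, as in [10], we may fix the random choices of the procedure so that it still succeeds with probability at least $1/2$.

The answer to each call is monotone in $t$. So the values of $t$ consistent with the answers received form an interval of positive length, on which $t$ is conditionally uniform.

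Let $W$ be the product of the ratios by which the tests shorten this interval. A test splits the interval into at most two parts, each chosen with probability proportional to its length. Its ratio therefore has conditional expectation at most 2. It follows that $\mathrm E\,W\le2^T$.

Mark the real-valued problems, and take $\alpha=K$ and $\beta=K^3$. Apply Lemma 3 to each marked step, with the least $m$ for which the current length is at least $Kd_m$, if there is one. The probability that some marked step violates the hypothesis of Lemma 2 is at most $r/(8k)\le1/8$.

By (5), a given output is correct only for $t$ in a set of length at most $d_k$. Hence the probability of succeeding with a final interval of length at least $Kd_k$ is at most $1/K\le1/8$.

Lemma 2 therefore applies with probability at least $1/4$. This gives

$$2^T\ge\mathrm E\,W\ge\tfrac14\,2^{G_r(d)}K^{-4r}.\qquad∎$$

The theorem is unaffected if the subroutine also returns the optimal solution $x_j=\min(w_j,z^*/e_j)$, since that solution is determined by $z^*$.

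**Corollary.** *For $1\le r\le k$, the maximum of $T_r(d)$ over weight vectors with $d_1\le D$ is*

$$\frac{k-r}{k-1}\,\log D+O(r\log k).$$

*In particular, no procedure in our model solves all instances of* (1) *with $k-1$ real-valued problems and a number of tests depending only on $k$.*

**Proof.** The $k-1$ gaps sum to at most $\log D$, so $G_r(d)\le\frac{k-r}{k-1}\log D$. For the converse, take $d_j=\lfloor D^{(k-j)/(k-1)}\rfloor$. Rounding lowers $\log(d_f/d_l)$ by at most 1 in each block, so $G_r(d)\ge\frac{k-r}{k-1}\log D-r$. Now apply (3). ∎

The difference between $k-1$ and $k$ is visible on inputs of polynomial size. Fix an integer $c\ge2$ and take $d_j=2^{(k-j)k^c}$. Then $k$ real-valued problems and $2k$ tests suffice, whereas $k-1$ real-valued problems require $k^c-O(k\log k)$ tests.

## Arbitrary linear programs as subroutines

One may ask whether real-valued problems of another form would do better. If $A$ is hidden as well as $b$, and its entries are unrestricted, then for deterministic procedures no linear programs do.

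By a *general call* we mean a rational linear program obtained from (2) by adding any number of bounded variables, any linear constraints, and any linear objective. The subroutine returns an optimal solution of its own choosing, or reports infeasibility.

**Theorem 3.** *Let $d$ be any weight vector as in* (1), *let $1\le r\le k$, and let $a_j=3d_1^2$. Suppose that a deterministic procedure, which sees neither $A$ nor $b$, finds $\bar z$ for all feasible instances with $A\ge0$, using at most $r$ general calls and $T$ tests. Then*

$$T\ge G_r(d)-r\log(6k+6).$$

**Proof.** Write $\preceq$ for the lexicographic order, and put $x_j(t)=\lfloor t/d_j\rfloor$. For an integral point $p$ and positive integers $N_2,\dots,N_k$, define

$$H_1(x)=x_1-p_1,\qquad H_j(x)=N_jH_{j-1}(x)+x_j-p_j.$$

We call the system $H_j(x)\ge0$, $j=1,\dots,k$, a *cut at $p$*. It has nonnegative integral coefficients. It holds for every $x\ge p$ and fails for every $x\prec p$.

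Given finitely many points $y\succeq p$, choose $N_2,N_3,\dots$ large in turn. Then, for each of these points, $H_j(y)$ is zero before the first coordinate in which $y$ differs from $p$, and positive from there on. We say that such a cut *spares* these points.

An adversary maintains a polyhedron $P=\{x\ge0\mid Ax\ge b\}$ with $A\ge0$, a finite set $Y\subseteq P$, and a half-open interval $I$, such that

$$x(t)\in P\quad\text{and}\quad x(t)\preceq y\qquad\text{for all }t\in I,\ y\in Y.\tag{7}$$

Initially $A$ has no rows, $Y$ is empty and $I=[0,3d_1^2)$. Every point reported as feasible or optimal is put into $Y$. The polyhedron changes only by cuts that spare $Y$, so all earlier answers remain correct.

Given a test $w$, let $t_1$ be the midpoint of $I$. If $w\in P$ and $w\succeq x(t_1)$, the adversary reports that $w$ is feasible and keeps the left half of $I$. Otherwise it cuts at $x(t_1)$, reports infeasibility, and keeps the right half.

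Now suppose that a general call is made while $|I|\ge3d_k$. Let $m$ be least with $|I|\ge3d_m$, and call the first $m$ coordinates of a point its *head*. In the first $d_m$ units of $I$, each of $x_1(t),\dots,x_m(t)$ jumps at most once. So this part contains an interval $[t_0,t_2)$, of length at least $d_m/(k+1)$, on which the head of $x(t)$ is a constant $\pi$. Let $t_1$ be its midpoint.

The adversary first cuts at $x(t_0)$. After elimination of the added variables, the call asks for the minimum of a continuous, convex, piecewise linear function $\varphi$ on a rational polytope $Q\subseteq P$. All points chosen below can be taken rational. The adversary uses the first applicable case.

*Case 1: no point of $Q$ has head $\succ\pi$.* It replaces $I$ by its last $d_m$ units and cuts at $x(t')$, where $t'$ is the new left endpoint. The head of $x(t')$ is $\succ\pi$, so the cut removes all of $Q$. It reports infeasibility.

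*Case 2: some minimizer $y$ satisfies $y\succeq x(t_1)$.* It reports $y$ and puts $I=[t_0,t_1)$.

*Case 3: otherwise.* Let $y^0$ be a minimizer, and let $y'\in Q$ have head $\succ\pi$. Since $x(t_0)\preceq y^0\prec x(t_1)$, the head of $y^0$ is $\pi$, and $m<k$. Prepare a cut at $x(t_1)$ that spares $Y\cup\{y'\}$. Let $S$ be the set of points of $Q$ that have head $\pi$ and satisfy this cut.

The set $S$ is compact and contains no minimizer. Hence, for small $\eta>0$, the point $y''=y^0+\eta(y'-y^0)$ has a smaller value of $\varphi$ than every point of $S$. We have $H_j(y'')=\eta H_j(y')\ge0$ for $j\le m$, and $H_m(y'')>0$. By increasing $N_{m+1}$ we can therefore make $y''$ satisfy the whole cut. This leaves $S$ unchanged and still spares $Y$.

The adversary makes this cut and reports a minimizer $y$ over what remains of $Q$. Since $y''$ remains, $y\notin S$. As $y\succeq x(t_1)$, the head of $y$ is $\succ\pi$. The adversary puts $I=[t_1,t_2)$.

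In each case (7) is preserved, and the new interval has length at least $d_m/(2k+2)$.

At any stage, and for any $t\in I$, a final cut at $x(t)$ yields an instance consistent with all the answers. In this instance $x(t)$ is feasible and no other point $x\le x(t)$ is, so $t-d_k<\bar z\le t$. Thus the procedure cannot stop while $|I|\ge3d_k$. Every test has ratio 2, and Lemma 2 with $\alpha=3$ and $\beta=2k+2$ completes the proof. ∎

## A single explicit constraint

Theorems 2 and 3 depend on part of the data being hidden. When all the data are given, the integral and real-valued problems still differ in parallel complexity, unless $\mathrm P=\mathrm{NC}$. We encode a circuit in a superincreasing knapsack, an idea due to Karloff and Ruzzo [6].

**Theorem 4.** *Restrict* (1) *to one constraint $\sum_jc_jx_j\ge b$ with $c\ge0$, all data being given in binary. Then tests and real-valued problems are in* NC. *Computing a specified binary digit of $\bar z$ is* P*-complete under logarithmic-space reductions, even when $d_j=2^{k-j}$.*

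**Proof.** A test compares $\sum_jc_jw_j$ with $b$. To solve a real-valued problem, evaluate the piecewise linear function $\sum_jc_j\min(w_j,z/e_j)$ in parallel at $0$ and at the breakpoints $e_jw_j$, and interpolate. Both computations are in NC. Bisection finds $\bar z$ in polynomial time.

For hardness, take a circuit with gates $1,\dots,n$, each of which is the NOR of a set of at most two earlier gates. The empty set gives the value 1. Finding the value of gate $n$ is a standard form of the P-complete circuit value problem [7].

Let $g_l$ be the value of gate $l$. Let $s_l=1$ if exactly one input of gate $l$ has value 1, and $s_l=0$ otherwise. Writing $i\to l$ when $i$ is an input of $l$, we have

$$2g_l+s_l+\sum_{i:\,i\to l}g_i=2,\qquad l=1,\dots,n.\tag{8}$$

Put $k=2n$, $C_{k+1}=0$, and

$$C_{2i-1}=2\cdot8^{n-i}+\sum_{l:\,i\to l}8^{n-l},\qquad C_{2i}=8^{n-i}.$$

Since $2\cdot8^{n-i}\le C_{2i-1}<3\cdot8^{n-i}$, the numbers $c_j=C_j-2C_{j+1}$ are nonnegative, and $c_k=1$. Take $d_j=2^{k-j}$, $a_j=2^k$ and $b=2\sum_l8^{n-l}$. These data can be computed in logarithmic space.

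If $z$ has binary digits $z_1,\dots,z_k$, the most significant first, then

$$F(z):=\sum_jc_j\lfloor z/d_j\rfloor=\sum_jC_jz_j.$$

By (8), the integer with digits $g_1,s_1,\dots,g_n,s_n$ satisfies $F(z)=b$. Since $c_k=d_k=1$, the function $F$ is strictly increasing on the integers. This integer is therefore $\bar z$, and its next-to-last digit is $g_n$. ∎

It remains to place these results among earlier ones. The closest lower bounds known to us are those of Hochbaum [4] for nonlinear allocation problems, and those of Basu [1] and Basu, Jiang, Kerger and Molinaro [2] for mixed-integer convex optimization. They count arithmetic operations, or function and separation queries. In our setting a single call solves a continuous optimization problem exactly, and integral feasibility is no harder than real feasibility. The device in Theorem 3 of tilting a cut so that it spares earlier answers is familiar from the adversaries in [1, 2].

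Strongly polynomial algorithms for general linear programming have recently been reported (see [11]). They bear on the cost of a call, while (3) concerns the number of calls.

Our lower bounds use matrices with large entries. They do not apply to network flows or other totally unimodular systems, for which proximity theorems [3, 5] give additional information. Nor do they refute the conjecture at the end of [9], that a parametric algorithm can handle integrality internally with no loss in running time. They show that, over all admissible matrices, a reduction that treats the subroutines as black boxes cannot avoid $k$ real-valued problems while keeping the number of tests independent of the data.

We leave open whether Theorem 3, like Theorem 2, extends to randomized procedures.

## References

[1] A. Basu, Complexity of optimizing over the integers, arXiv:2110.06172 (2021).

[2] A. Basu, H. Jiang, P. Kerger and M. Molinaro, Information complexity of mixed-integer convex optimization, arXiv:2308.11153 (2023).

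[3] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[4] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (1994) 390–409.

[5] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

[6] H.J. Karloff and W.L. Ruzzo, The iterated mod problem, Inform. and Comput. 80 (1989) 193–204.

[7] R.E. Ladner, The circuit value problem is log space complete for P, SIGACT News 7 (1) (1975) 18–20.

[8] A.P. Punnen and K.P.K. Nair, Polynomial algorithms for a class of discrete minmax linear programming problems, J. Oper. Res. Soc. 46 (1995), doi:10.1057/jors.1995.68.

[9] A. Tamir, On the solution of discrete bottleneck problems, Discrete Appl. Math. 4 (1982) 299–302.

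[10] A.C. Yao, Probabilistic computations: toward a unified measure of complexity, in: Proc. 18th IEEE Symp. on Foundations of Computer Science (1977) 222–227.

[11] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390 (2026).
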